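# Exact Convergence Conditions and Rates for Optimization via Electric Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd, Parshakova, Ryu, and Suh proved that every admissible RLC circuit connected to the gradient of a smooth, strongly convex function relaxes to a primal-dual solution. We determine how far these hypotheses can be weakened. First, we characterize the convex objectives for which every admissible circuit converges. Second, we characterize the circuits that converge at a uniform rate over all convex objectives, and we find the exact order of that rate. It is $t^{-1/\kappa}$, where $\kappa$ is computed from the linear circuit alone. The upper bound is dimension-free and covers nonsmooth, extended-valued objectives, and convex quadratics attain its order.

## 1 Introduction

The circuit methodology of Boyd, Parshakova, Ryu, and Suh [3] rests on one convergence theorem: if $f$ is smooth and strongly convex, then any admissible RLC circuit connected to $\partial f$ converges to a solution [3, Theorem 2.2]. However, the methods it models, such as ADMM and Douglas–Rachford splitting, are often applied to objectives with neither property. The theorem also gives no rate, so it cannot be used to compare two circuits.

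In this work, we replace its hypotheses by necessary and sufficient conditions and obtain matching upper and lower bounds on the rate.

**Optimization problem formulation.** As in [3], the problem is
$$
\text{minimize } f(x)\quad\text{subject to } x\in U=\mathcal R(E^\intercal),
$$
where $f\colon\mathbf R^m\to\mathbf R\cup\{\infty\}$ is closed, convex, and proper (CCP). The rows of $E$ are the indicator vectors of a partition of $\{1,\dots,m\}$ into *nets*. A *solution* is a pair with
$$
y^\star\in\partial f(x^\star),\qquad x^\star\in U,\qquad y^\star\in U^\perp .
$$
When solutions exist, they form a product $X^\star\times Y^\star$, where $X^\star=\operatorname{argmin}_U f$ and $Y^\star=\operatorname{argmin}_{U^\perp}f^*$.

**Example.** Let $U=\mathbf R$. The function $x^4+\max\{x,0\}$ is neither strongly convex nor differentiable, yet $(x(t),y(t))$ converges in every admissible circuit. For $x^2+|x|$, the potential $x(t)$ always converges, but some admissible circuit makes the current $y(t)$ oscillate forever. Both statements follow from Theorem 2.2 below.

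### 1.1 Preliminaries and Notation

We write $f^*$ for the conjugate of $f$, $P_V$ for the orthogonal projection onto $V$, and $j=\sqrt{-1}$. Complex inner products are conjugate-linear in the first argument. The positive constants $c,C$ may change from line to line and depend only on the circuit. Segments have positive length. Earlier work is discussed in §A.

### 1.2 Contributions

Theorem 2.2 gives the exact condition on $f$ under which the conclusion of [3, Theorem 2.2] holds, separately for $x$ and for $y$. Theorem 2.3 adds an exponential rate under the original hypotheses.

Theorem 3.1 treats arbitrary convex $f$. It sorts circuits into those that can oscillate, those that converge arbitrarily slowly, and those with worst-case rate $\Theta(t^{-1/\kappa})$. As an application, the decentralized ADMM circuit has worst-case rate $\Theta(1/t)$, while the DADMM+C circuit of [3] has worst-case rate $\Theta(1/\sqrt t)$.

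## 2 Objectives that work with every circuit

### 2.1 Interconnects

A *dynamic interconnect* is an RLC circuit with $m$ terminals and a ground. Resistances are nonnegative, and inductances and capacitances are positive. Their values form diagonal matrices $D_{\mathcal R},D_{\mathcal L},D_{\mathcal C}$.

Let $A$ be the reduced incidence matrix, $v,i$ the branch voltages and currents, $x,e$ the terminal and internal potentials, and $y$ the currents leaving the terminals. The laws of Kirchhoff and Ohm are
$$
Ai=(-y,0),\qquad v=A^\intercal(x,e),\qquad v_{\mathcal R}=D_{\mathcal R}i_{\mathcal R}. \tag{1}
$$
We use the scaled variables
$$
z=(p,q)=(D_{\mathcal C}^{1/2}v_{\mathcal C},\,D_{\mathcal L}^{1/2}i_{\mathcal L}),\quad
w=(w_p,w_q)=(D_{\mathcal C}^{-1/2}i_{\mathcal C},\,D_{\mathcal L}^{-1/2}v_{\mathcal L}),\quad
r=D_{\mathcal R}^{1/2}i_{\mathcal R}.
$$
We call $z\in\mathbf R^\ell$ the *state*. The capacitor and inductor laws become $\dot z=w$. Let $\mathcal S$ be the linear space of tuples $(z,w,r,x,y)$ arising from (1). The interconnect is *admissible* if
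$$
\{(x,y)\mid (z,0,r,x,y)\in\mathcal S\text{ for some }z,r\}=U\times U^\perp .
$$
All interconnects below are admissible.

### 2.2 Trajectories

A *trajectory* consists of a Lipschitz curve $z$ and measurable curves $r,x,y$ on $[0,\infty)$ such that, for almost every $t$,
$$
(z,\dot z,r,x,y)\in\mathcal S,\qquad y\in\partial f(x). \tag{2}
$$
This includes the Lipschitz curves of [3]. A time is *regular* if $z$ is differentiable and (2) holds there. Limits and pointwise bounds for $x,y$ refer to regular times, which makes no difference when $x,y$ are continuous.

**Theorem 2.1.** *Assume $f$ is CCP and the solution set is nonempty and bounded. If $(z^0,w^0,r^0,x^0,y^0)\in\mathcal S$ and $y^0\in\partial f(x^0)$, then there is a trajectory with $z(0)=z^0$, and its state is unique.*

The proof is in §B.

### 2.3 Convergence

**Theorem 2.2.** *Assume $f$ is CCP and the solution set is nonempty and bounded. Let $(x^\star,y^\star)$ be a solution.*

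1. *We have $x(t)\to x^\star$ along every trajectory of every admissible interconnect if and only if $X^\star=\{x^\star\}$ and $f$ is not affine on any segment with midpoint $x^\star$.*
2. *We have $y(t)\to y^\star$ along every trajectory of every admissible interconnect if and only if $Y^\star=\{y^\star\}$ and $f^*$ is not affine on any segment with midpoint $y^\star$.*

Every solution gives a constant trajectory, so the conclusion of [3, Theorem 2.2] forces uniqueness, and hence boundedness. The two conditions together therefore describe all CCP functions for which that conclusion holds. Strict convexity implies the first, and differentiability at $x^\star$ implies the second.

**Theorem 2.3.** *Let $f$ be CCP with a solution $(x^\star,y^\star)$. Assume that, for some $\mu\in(0,1]$,*
$$
\langle x-x^\star,y-y^\star\rangle\ge\mu\big(\|x-x^\star\|^2+\|y-y^\star\|^2\big)\quad\text{whenever }y\in\partial f(x).
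$$
*Then every trajectory satisfies $\|x(t)-x^\star\|+\|y(t)-y^\star\|=O(e^{-c\mu t})$.*

A $\mu_0$-strongly convex, $M$-smooth function satisfies this with $\mu=\frac12\min\{\mu_0,1/M\}$. Both theorems are proved in §D.

## 3 Circuits that work with every objective

**Hidden states.** An isolated LC loop can oscillate without affecting the terminals. To discard such motions, let $\mathcal H$ be the largest subspace such that each $h\in\mathcal H$ has some $h'\in\mathcal H$ with $(h,h',0,0,0)\in\mathcal S$. Projecting the state onto $\mathcal H^\perp$ turns a trajectory into one with the same $r,x,y$ (Lemma B.1). We call a trajectory *reduced* if $z(t)\perp\mathcal H$. Each solution has a unique reduced equilibrium state $z^\star$.

**Worst-case rate.** Let the *speed* $\nu(t)$ be the Lipschitz constant of $z$ on $[t,\infty)$. At regular times it equals $\|\dot z(t)\|$. Since $y\in\partial f(x)$ holds exactly, the KKT residual is
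$$
b=P_{U^\perp}x+P_Uy .
$$
Following the multi-wire convention of [3], we allow $d$ identical copies of the interconnect, connected to a function on $\mathbf R^{md}$. Define
$$
\rho(t)=\sup\nu(t).
$$
The supremum is over all $d$, all CCP $f$, and all reduced trajectories with $\nu(0)\le1$ and $\|z(0)-z^\star\|\le1$ for some solution.

**Apparent power.** A *$\lambda$-mode* is an element $(\hat z,\lambda\hat z,\hat r,\hat x,\hat y)$ of the complexification of $\mathcal S$ with $\hat z\perp\mathcal H$. For $\omega>0$, define
$$
\gamma(\omega)=\min\big\{|\langle\hat x,\hat y\rangle|\ \big|\ j\omega\text{-modes with }\|\hat z\|=1\big\}.
$$
This is the least apparent power needed to sustain an oscillation of unit size at frequency $\omega$. It does not involve $f$.

We call the interconnect *primal feasible* if $x\in U$ throughout $\mathcal S$, and *dual feasible* if $y\in U^\perp$ throughout $\mathcal S$. If it is both, then $(x(t),y(t))$ is always a solution, so we exclude this case.

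**Theorem 3.1.** *Assume the interconnect is admissible and is not both primal and dual feasible. Exactly one of the following cases occurs.*

**(a)** *$\gamma$ has a zero. Then, for $d=2$, some finite convex $f$ with a nonempty bounded solution set has a trajectory along which $(x,y)$ is periodic and nonconstant.*

**(b)** *$\gamma$ has no zero and $\liminf_{\omega\to\infty}\gamma(\omega)=0$. Then the reduced state converges to an equilibrium for every CCP $f$ with a nonempty bounded solution set, but $\rho(t)=1$ for all $t$.*

**(c)** *$\gamma$ has no zero and $\liminf_{\omega\to\infty}\gamma(\omega)>0$. Then $\gamma(\omega)=\Theta(\omega^\kappa)$ as $\omega\to0$ for a rational $\kappa$, and*
$$
c\,t^{-1/\kappa}\le\rho(t)\le C\,t^{-1/\kappa}\qquad(t\ge1).
$$
*The worst-case KKT residual $\|b(t)\|$ has the same order as $t\to\infty$. Both lower bounds hold already for convex quadratics with $d=2$. We have $\kappa=1$ if the interconnect is primal or dual feasible, and $\kappa\ge2$ otherwise. For every CCP $f$ with a nonempty bounded solution set, the reduced state converges and $\operatorname{dist}((x(t),y(t)),X^\star\times Y^\star)\to0$.*

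In case (c), the conclusion of [3, Theorem 2.2] thus holds for every CCP function with a unique solution. The proof is in §E.

## 4 Rates for specific circuits

Let $J(z)=\|p\|^2-\|q\|^2$. By (6) below, a $j\omega$-mode satisfies
$$
|\langle\hat x,\hat y\rangle|^2=\|\hat r\|^4+\omega^2J(\hat z)^2 .
$$

### 4.1 Decentralized ADMM and PG-EXTRA

Suppose each inductor has a positive resistor in parallel. Then $\|\hat r\|\ge c\omega\|\hat q\|$. A unit mode has $\|\hat q\|^2\ge\frac14$ or $J(\hat z)\ge\frac12$, so $\gamma(\omega)\ge c\min\{\omega,\omega^2\}$. Hence case (c) holds with $\kappa\in\{1,2\}$.

This covers the following circuits of [3] on a connected graph. For PG-EXTRA, we remove the cancelling resistors $R$ and $-R$. The circuits without a ground connection are dual feasible, because their terminal currents sum to zero.

| Circuit | Feasibility | Worst-case rate |
|---|---|---|
| DADMM, PG-EXTRA | dual | $\Theta(1/t)$ |
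| PG-EXTRA with parallel capacitors | dual | $\Theta(1/t)$ |
| DADMM+C, with a grounded capacitor | neither | $\Theta(1/\sqrt t)$ |

These worst cases range over all CCP objectives, including nonseparable ones. They do not conflict with the speedup observed for DADMM+C on an instance in [3].

### 4.2 Every even exponent occurs

Build a ladder from a unit resistor by alternately adding unit series capacitors and unit shunt inductors, $k$ elements in all. Number their states starting from the resistor. A solution proportional to $e^{\lambda t}$ satisfies
$$
\lambda z_1=r,\qquad\lambda z_2=r+z_1,\qquad\lambda z_{l+1}=\lambda z_{l-1}+z_l .
$$
Thus $z_l/r$ is a monic polynomial of degree $l$ in $1/\lambda$ without constant term. There are no hidden states, since $r=x=y=0$ forces $z=0$ for every $\lambda$.

Place a ladder ending in a capacitor between terminal 1 and ground, and one ending in an inductor between terminals 2 and 3. The result is admissible for the nets $\{1\},\{2,3\}$, and
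$$
\|\hat r\|^2\ge c\min\{\omega^{2k},\omega^2\}\|\hat z\|^2 .
$$
As $\omega\to0$, the last element of each ladder holds almost all of that ladder's energy. We can therefore scale the two ladders so that $J(\hat z)=0$, which gives $\gamma(\omega)\le C\omega^{2k}$. Hence $\kappa=2k$.

### 4.3 Circuits without a uniform rate

Two grounded capacitors joined by an inductor fall under case (a).

For case (b), keep the nets of §4.2. Replace the first ladder by a capacitor in parallel with a series RLC branch, and the second by an inductor in series with a parallel RLC block. For $\omega>0$, $\hat r=0$ forces $\hat z=0$. As $\omega\to\infty$, the energy concentrates in the outer capacitor and inductor, and $\|\hat r\|=O(\|\hat z\|/\omega)$. Balancing the two parts gives $\gamma(\omega)=O(\omega^{-2})$.

## 5 Conclusion

We have identified the objectives that work with all admissible circuits and the circuits that work uniformly over all objectives. For the latter, quadratics are worst cases up to a constant factor. The results concern continuous time and nonnegative resistances. We have not determined which discretizations preserve $\kappa$, or whether the terminal variables always approach the solution set in case (b).

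## A Prior works

**Circuits and monotone feedback.** The model, admissibility, the energy function, and the reduction to a monotone inclusion come from [3]. Classical sufficient conditions for convergence of nonlinear networks appear in [4, 7]. Well-posedness of passive systems under maximal monotone feedback is treated in [6], and stability under coercive monotone feedback in [10]. Theorems 2.1 and 2.3 are results of these familiar kinds, adapted to arbitrary interconnects. Our main contributions are Theorems 2.2 and 3.1.

**Primal-dual dynamics without strict convexity.** The closest qualitative results are those of Holding and Lestas [11]. For $C^2$ saddle functions on convex domains, they show that limiting trajectories solve linear equations, and they use faces of the domain to obtain convergence criteria. Lemma C.3 follows this idea and the isometry principle for limit sets [8]. Yamashita et al. [15] give sufficient conditions for convergence of a family of passive primal-dual systems with locally Lipschitz gradients.

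These works do not give rates. For nonsmooth $f$, there is a further difficulty: $x$ and $y$ depend on $\dot z$, which the limit set of $z$ does not control.

**Multipliers and rates.** Comparing a trajectory with its time shifts through convexity is the idea behind O'Shea–Zames–Falb multipliers [16], which were applied to optimization in [9, 12]. The zero-lag limit of Lemma C.2 corresponds to the mixed-potential identity of [4]. The $O(1/t)$ speed bound for subgradient flows is in [5]. For linear semigroups, the relation between decay and resolvent growth near zero frequency is studied in [1]. Theorem 3.1(c) has the same scaling, uniformly over a class of nonlinear systems.

## B Circuit relations and proof of Theorem 2.1

For two solutions of (1), we have $\langle v,i'\rangle=-\langle x,y'\rangle$. This is Tellegen's theorem. In scaled variables it reads
$$
\langle p,w_p'\rangle+\langle w_q,q'\rangle+\langle r,r'\rangle+\langle x,y'\rangle=0. \tag{3}
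$$
Taking the two elements equal, or adding the two orderings, gives
$$
\langle z,w\rangle+\|r\|^2+\langle x,y\rangle=0, \tag{4}
$$
$$
\langle z,w'\rangle+\langle z',w\rangle+2\langle r,r'\rangle+\langle x,y'\rangle+\langle x',y\rangle=0. \tag{5}
$$
Identity (3) extends to complex elements. For a $\lambda$-mode it gives
$$
-\langle\hat x,\hat y\rangle=\|\hat r\|^2+(\operatorname{Re}\lambda)\|\hat z\|^2+j(\operatorname{Im}\lambda)J(\hat z). \tag{6}
$$
Let $\Sigma(p,q)=(p,-q)$. Let $\mathcal S_0$ consist of the elements of $\mathcal S$ with $z\perp\mathcal H$.

**Lemma B.1.**

1. *$\dim\mathcal S=\ell+m$.*
2. *On $\mathcal S_0$ we have $w\perp\mathcal H$. Projecting $z$ and $w$ onto $\mathcal H^\perp$ maps $\mathcal S$ into $\mathcal S_0$.*
3. *If $(z,w,0,x,y)\in\mathcal S_0$, then $(\Sigma z,-\Sigma w,0,x,-y)\in\mathcal S_0$.*
4. *For each $a\in\mathbf R^m$ there is a unique $\Gamma a$ with $(\Gamma a,0,0,P_Ua,P_{U^\perp}a)\in\mathcal S_0$. On $\mathcal S$ we have $b=-\Gamma^\intercal w$ and $r=Rw$ for a fixed matrix $R$. Moreover, $\Sigma\Gamma=\Gamma$ on $U$ and $\Sigma\Gamma=-\Gamma$ on $U^\perp$.*

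*Proof.* (1) The vectors $(v,x)$ and $(i,y)$ satisfying Kirchhoff's laws form orthogonal complements. Impose zero voltage on the zero-ohm resistors and delete their coordinates. This leaves orthogonal complements in $\mathbf R^{\ell+m+k}$, where $k$ is the number of positive resistors. Ohm's law adds $k$ equations, so $\dim\mathcal S\ge\ell+m$. By (4), the map to $(z-w,x-y)$ is injective, which gives equality.

(2) If $z\perp\mathcal H$, pairing with $(h,h',0,0,0)$ in (5) gives $\langle h,w\rangle=0$. For a general element, subtract $(h,h',0,0,0)$ with $h=P_{\mathcal H}z$. The result lies in $\mathcal S_0$, so $w-h'\perp\mathcal H$ and $h'=P_{\mathcal H}w$.

(3) When $r=0$, reversing all currents preserves (1). This proves the claim for $\mathcal S$. It also gives $\Sigma\mathcal H=\mathcal H$ by maximality, and hence the claim for $\mathcal S_0$.

(4) If $w=0$, admissibility and (4) give $r=0$. Thus $r$ is a linear function of $w$. Admissibility and part 2 give the existence of $\Gamma a$. The difference of two choices lies in $\mathcal H\cap\mathcal H^\perp$, so $\Gamma$ is unique and linear. Pairing in (5) gives $\langle\Gamma a,w\rangle+\langle a,b\rangle=0$. The last assertion follows from part 3 and uniqueness. ∎

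From now on, $\mathcal S_0$ also denotes its complexification, and $\mathcal T$ denotes its projection onto $(z,w,r)$.

**Lemma B.2.** *There is $\sigma_0>0$ with the following property. For $\operatorname{Re}\lambda\ge-\sigma_0$, $\delta\perp\mathcal H$, and $g\in\mathbf C^m$, a unique element of $\mathcal S_0$ satisfies $w-\lambda z=\delta$ and $x-y=g$. It obeys*
$$
\|z\|+\|r\|\le C\Big(\frac{\|\delta\|}{1+|\lambda|}+\|g\|\Big).
$$
*Consequently, if $(z,\lambda z+\delta,r)\in\mathcal T$, there is a $\lambda$-mode with*
$$
\|z-\hat z\|+\|r-\hat r\|\le\frac{C\|\delta\|}{1+|\lambda|}. \tag{7}
$$

*Proof.* The real part of (3) gives
$$
(\operatorname{Re}\lambda)\|z\|^2+\|r\|^2+\tfrac14\|x+y\|^2=\tfrac14\|g\|^2-\operatorname{Re}\langle z,\delta\rangle .
$$
Suppose $\operatorname{Re}\lambda\ge0$ and $\delta=g=0$. Then $r=x=y=0$. The real and imaginary parts of $z$ therefore lie in $\mathcal H$, so $z=0$. Since $\dim\mathcal S_0\ge\dim\mathcal H^\perp+m$, the map to $(\delta,g)$ is invertible.

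Its inverse is rational in $\lambda$ and has no poles in the closed right half-plane. Hence it has none in a slightly larger half-plane. For real $\lambda>0$, the identity above yields
$$
\tfrac\lambda2\|z\|^2+\|r\|^2\le\tfrac1{2\lambda}\|\delta\|^2+\tfrac14\|g\|^2 .
$$
Thus the rational map $g\mapsto(z,r)$ is bounded at infinity, and the rational map $\delta\mapsto(z,r)$ vanishes there. This proves the bound. For (7), subtract the element with data $(\delta,0)$. ∎

Let $Z(\lambda)$ be the space of states of $\lambda$-modes. By (7), each unit vector in $Z(\lambda)$ lies within $C|\lambda-\lambda'|$ of $Z(\lambda')$. So $Z(\lambda)$ varies continuously and has constant dimension for $\operatorname{Re}\lambda\ge-\sigma_0$. The space $Z(0)$ is the complexified range of $\Gamma$.

**Lemma B.3.** *For small $|\lambda|$, every $\lambda$-mode has residual $\|\hat b\|\ge c|\lambda|\|\hat z\|$. The interconnect is dual feasible if and only if $\Gamma U=0$, and primal feasible if and only if $\Gamma U^\perp=0$.*

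*Proof.* We have $\hat b=-\lambda\Gamma^\intercal\hat z$, and $\hat z$ lies within $C|\lambda|\|\hat z\|$ of the range of $\Gamma$. This proves the bound.

If $\Gamma U=0$, then $P_Uy=P_Ub=0$ on $\mathcal S$. Conversely, suppose $a\in U$ and $\Gamma a\ne0$. For small $\lambda\neq0$, choose a mode with $\hat z$ close to $\Gamma a$. Then $\langle a,\hat y\rangle=-\lambda\langle\Gamma a,\hat z\rangle\ne0$. The argument for $U^\perp$ is the same. ∎

*Proof of Theorem 2.1.* Use the coordinates $a=P_Ux+P_{U^\perp}y$ and $b$, for which $\langle a,b\rangle=\langle x,y\rangle$. The relation $y\in\partial f(x)$ becomes $a\in\mathbb M(b)$, where $\mathbb M$ is a partial inverse of $\partial f$ and hence maximal monotone [14].

The set $\mathbb M(0)$ corresponds to the solution set. In finite dimensions, a maximal monotone operator with a nonempty bounded value at a point has nonempty, uniformly bounded values near that point [13, Chapter 12]. Thus
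$$
\mathbb M\text{ has nonempty, uniformly bounded values on some ball }\|b\|\le\varepsilon. \tag{8}
$$

Let $\mathbb B$ be the set of pairs $(-w,z)$ coming from elements of $\mathcal S$ with $a=0$. It is linear, monotone by (4), and of dimension $\ell$ by Lemma B.1. Hence it is maximal monotone. Subtracting the equilibrium associated with $a$ shows that $(z,w)$ extends to an element of $\mathcal S$ with $y\in\partial f(x)$ exactly when
$$
z\in(\mathbb B+\Gamma\mathbb M\Gamma^\intercal)(-w).
$$
Since $0\in\operatorname{int}\operatorname{dom}\mathbb M$ and $0\in\operatorname{dom}\mathbb B$, the composition and sum rules [13, Chapter 12] show that this operator is maximal monotone. So is its inverse $\mathbb A$.

For maximal monotone $\mathbb A$, the inclusion $\dot z\in-\mathbb Az$ has a unique Lipschitz solution from each point of $\operatorname{dom}\mathbb A$ [5, Theorem 3.1]. The compatible values of $(r,x,y)$ form a map of $(z,w)$ with closed graph, so they admit a measurable selection [13, Chapter 14]. ∎

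## C Energy dissipation analysis

Fix a solution and a reduced trajectory. Subtract the equilibrium, and replace $f$ by $f(x^\star+\cdot)-f(x^\star)-\langle y^\star,\cdot\rangle$. We may then assume
$$
z^\star=0,\qquad x^\star=y^\star=0,\qquad f\ge f(0)=0,\qquad f^*\ge f^*(0)=0 .
$$
Dividing all variables by $\alpha$ and replacing $f$ by $\alpha^{-2}f(\alpha\,\cdot)$, we may also assume $\|z(0)\|\le1$ and $\nu(0)\le1$. We keep this normalization from here on.

For regular $t,s$, define
$$
F(t)=f(x(t))+\tfrac12\|r(t)\|^2,\qquad G(t)=f^*(y(t))+\tfrac12\|r(t)\|^2,
$$
$$
B(t,s)=F(t)+G(s)+\langle p(t),\dot p(s)\rangle+\langle\dot q(t),q(s)\rangle .
$$
By (3) and the Fenchel–Young inequality,
$$
B(t,s)\ge\tfrac12\|r(t)-r(s)\|^2,\qquad B(t,t)=0. \tag{9}
$$
It follows that
$$
F+G=-\langle z,\dot z\rangle,\qquad B(t,s)+B(s,t)=-\langle z(t)-z(s),\dot z(t)-\dot z(s)\rangle. \tag{10}
$$

**Lemma C.1.** *The functions $\|z(t)\|$ and $\|z(t+\tau)-z(t)\|$ are nonincreasing in $t$, and $\nu(t)=\|\dot z(t)\|$ at regular times. Moreover,*
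$$
\int_0^\infty(F+G)\le\tfrac12,\qquad
\int_T^\infty B(t+\tau,t)\,dt\le\tfrac12\|z(T+\tau)-z(T)\|^2,\qquad
\|\dot r\|_{L^2(T,\infty)}\le\nu(T),
$$
*where $\dot r$ is a weak derivative.*

*Proof.* Integrating (10) gives the monotonicity statements and the first two bounds. Dividing $\|z(t+\tau)-z(t)\|$ by $\tau$ and letting $\tau\to0$ shows that $\|\dot z\|$ is nonincreasing, so it equals $\nu$. Finally, (9) and the second bound give $\int_T^\infty\|r(t+\tau)-r(t)\|^2dt\le\tau^2\nu(T)^2$. The difference-quotient characterization of $H^1$ gives the last bound. ∎

Fix a smooth $\chi_0\colon\mathbf R\to[0,1]$ supported in $[1,4]$ and equal to 1 on $[2,3]$. For $T\ge1$, set
$$
\chi(t)=\chi_0(t/T),\qquad u=(u_p,u_q)=\chi z,\qquad\theta=\nu(T)+1/T .
$$
Write $\widehat u$ for the unitary Fourier transform. The next lemma says that convexity forces a balance between capacitor and inductor energy.

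**Lemma C.2.** *For $\tau>0$, let $N(\tau)=\int_{\mathbf R}\omega\sin(\omega\tau)J(\widehat u(\omega))\,d\omega$. With $C$ depending only on $\chi_0$,*
$$
|N(\tau)|\le C\min\{1,\tau\theta\},\qquad
\Big|\int\omega^2J(\widehat u)\,d\omega\Big|\le C\theta,\qquad
\Big|\int\chi^2J(\dot z)\,dt\Big|\le C .
$$

*Proof.* Plancherel's theorem gives
$$
N(\tau)=\int\big(\langle u_p(t+\tau),\dot u_p(t)\rangle+\langle\dot u_q(t+\tau),u_q(t)\rangle\big)\,dt .
$$
Expand $\dot u=\chi\dot z+\dot\chi z$ and use the definition of $B$. We obtain
$$
N(\tau)=\int\chi(t)\chi(t+\tau)B(t+\tau,t)\,dt+N_1(\tau),
$$
where
$$
\begin{aligned}
N_1(\tau)={}&\int\dot\chi(t)\big(\langle p(t),u_p(t+\tau)\rangle+\langle q(t),u_q(t-\tau)\rangle\big)\,dt\\
&-\int\chi(t)\big(\chi(t-\tau)F(t)+\chi(t+\tau)G(t)\big)\,dt .
\end{aligned}
$$
By Lemma C.1, the integral involving $B$ lies between 0 and $\min\{2,\tau\theta\}$.

We have $\|z\|\le1$, $\int|\dot\chi|\le C$, and $\int(F+G)\le\frac12$. Also, $u$ and $\chi$ are $C\theta$-Lipschitz. Hence $|N_1|\le C$ and $N_1$ is $C\theta$-Lipschitz. Since $N(0)=0$ and $B(t,t)=0$, we have $N_1(0)=0$. This proves the first bound.

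Dividing by $\tau$ and using dominated convergence gives the second. Its integral equals $\int J(\dot u)\,dt$, which differs from $\int\chi^2J(\dot z)\,dt$ by at most $\int(2|\dot\chi|+\dot\chi^2)\le C$. ∎

**Lemma C.3.** *Assume the solution set is bounded. Then $(x,y)$ is bounded on regular times. Each sequence $t_k\to\infty$ has a subsequence along which the shifts $z_k=z(t_k+\cdot)$, and likewise $r_k,x_k,y_k$, satisfy the following on every bounded interval:*
$$
z_k\to\zeta\text{ uniformly},\qquad r_k\to0\text{ in }L^2,\qquad(x_k,y_k)\rightharpoonup(\xi,\eta)\text{ in }L^2 .
$$
*The limit satisfies (2) on $\mathbf R$, with $f(\xi)=f^*(\eta)=0$ almost everywhere. Moreover, $\zeta(t)=e^{t\Omega}\zeta(0)$ for a skew-symmetric matrix $\Omega$.*

*Proof.* Both $b=-\Gamma^\intercal\dot z$ and $\langle a,b\rangle\in[0,\|z\|\|\dot z\|]$ are bounded. If $a\ne0$, take $b'=\varepsilon a/\|a\|$ and $a'\in\mathbb M(b')$ from (8). Monotonicity gives
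$$
\varepsilon\|a\|\le\langle a,b\rangle-\langle a',b-b'\rangle ,
$$
so $(x,y)$ is bounded.

The convergence statements follow from compactness and $r\in L^2$. The linear relations pass to weak limits. The integrals of $f(x_k)$ and $f^*(y_k)$ over bounded intervals tend to zero, so weak lower semicontinuity gives $f(\xi)=f^*(\eta)=0$.

By Lemma C.1, $\|\zeta(t)\|$ and $\|\zeta(t+\tau)-\zeta(t)\|$ do not depend on $t$. Thus (4) gives $\langle\xi,\eta\rangle=0$. This is equality in Fenchel–Young, so $\eta\in\partial f(\xi)$.

Finally, $\langle\zeta(t),\zeta(s)\rangle$ depends only on $t-s$. The maps $\zeta(s)\mapsto\zeta(s+t)$ therefore extend to a continuous one-parameter orthogonal group on the span of the curve. Such a group has the form $e^{t\Omega}$. ∎

## D Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2, necessity.* Constant trajectories show that uniqueness is necessary.

Suppose the normalized $f$ is affine on $[-h,h]$ with $h\ne0$. Then it vanishes there. Give each net an internal node, and join each terminal to the node of its net by a unit inductor and a unit capacitor in parallel. At equilibrium each pair is a short circuit, so the interconnect is admissible. It has the trajectory
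$$
e=0,\qquad x=v_{\mathcal C}=v_{\mathcal L}=h\cos t,\qquad i_{\mathcal L}=-i_{\mathcal C}=h\sin t,\qquad y=0 .
$$

Suppose instead that $f^*$ is affine on $[-h,h]$. Wire together the terminals of each net, and join each terminal to ground by a unit inductor and a unit capacitor in series. At equilibrium these branches are open, so the interconnect is admissible. It has the trajectory
$$
x=0,\qquad y=-i_{\mathcal L}=-i_{\mathcal C}=h\cos t,\qquad v_{\mathcal L}=-v_{\mathcal C}=h\sin t .
$$
In each case the variable in question does not converge. ∎

*Proof of Theorem 2.2, sufficiency.* We prove part 1. Part 2 follows by exchanging $(x,f,U,p)$ with $(y,f^*,U^\perp,q)$ throughout.

Let $K=\{x\mid f(x)=0\}$. The hypotheses say that $K\cap U=\{0\}$ and that 0 is an extreme point of $K$. A compactly supported probability measure on $K$ with mean 0 is therefore the point mass at 0. Otherwise a hyperplane would split it into two parts with distinct means in $K$.

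Take any regular times $t_k\to\infty$ and pass to a subsequence as in Lemma C.3.

*(i) The weak limit $\xi$ vanishes.* The function $P_{U^\perp}\xi=-P_{U^\perp}\Gamma^\intercal\dot\zeta$ is a finite trigonometric sum with mean zero. Consider the distribution of $\xi(t)$ for $t$ uniform on $[0,S]$. Every weak limit as $S\to\infty$ is supported on $K$ and has its mean in $K\cap U$. It is therefore the point mass at 0. So the trigonometric sum has mean square zero and vanishes identically. Hence $\xi\in K\cap U=\{0\}$ almost everywhere.

*(ii) The potentials converge strongly.* Consider the distribution of $x_k(t)$ for $t$ uniform on a bounded interval. Every weak limit has mean zero by (i). It is supported on $K$, because $f$ is nonnegative and lower semicontinuous and $\int f(x_k)\to0$. So it is the point mass at 0, and $x_k\to0$ in $L^2_{\rm loc}$.

*(iii) The inductor voltages converge strongly.* Let $Q$ be the projection of $\mathcal S$ onto the $q$-coordinate. Then $q'=\dot q_k-\dot\zeta_q$ lies in $Q$, so it extends to an element of $\mathcal S$ of norm at most $C\|q'\|$. Pair this element in (3) with the difference of the two trajectories. This gives
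$$
\|\dot q_k-\dot\zeta_q\|\le C\big(\|p_k-\zeta_p\|+\|r_k\|+\|x_k\|\big),
$$
and the right side tends to zero in $L^2_{\rm loc}$.

*(iv) No speed is lost in the limit.* Let $\nu_\infty=\lim\nu(t)$, and let $\nu_\zeta$ be the constant value of $\|\dot\zeta\|$. Use $\|\dot z\|^2=2\|\dot q\|^2+J(\dot z)$, and apply Lemma C.2 to $z_k$ and to $\zeta$. For fixed $T$,
$$
\nu_\infty^2\int\chi^2\le2\lim_k\int\chi^2\|\dot q_k\|^2+C
=2\int\chi^2\|\dot\zeta_q\|^2+C\le\nu_\zeta^2\int\chi^2+2C .
$$
Letting $T\to\infty$ gives $\nu_\infty\le\nu_\zeta$.

*(v) Pointwise convergence.* Pass to a further subsequence with $\dot z(t_k)\to\bar w$ and $x(t_k)\to\bar x$. By (9) and (10), for $\tau>0$,
$$
\tfrac12\|z_k(\tau)-z_k(0)\|^2\le\int_0^\tau\langle z_k(s)-z_k(0),\dot z(t_k)\rangle\,ds .
$$
Let $k\to\infty$, divide by $\tau^2/2$, and let $\tau\to0$. We get $\nu_\zeta^2\le\langle\dot\zeta(0),\bar w\rangle$. Since $\|\bar w\|=\nu_\infty\le\nu_\zeta$, it follows that $\bar w=\dot\zeta(0)$.

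Now (i) gives $P_{U^\perp}\bar x=-P_{U^\perp}\Gamma^\intercal\dot\zeta(0)=0$. Also,
$$
f(x(t_k))\le-\langle z(t_k),\dot z(t_k)\rangle\to-\langle\zeta(0),\dot\zeta(0)\rangle=0 .
$$
Hence $\bar x\in K\cap U=\{0\}$. The sequence $t_k$ was arbitrary, so $x(t)\to0$. ∎

*Proof of Theorem 2.3.* The hypothesis and (4) give $\int_0^\infty\|x-y\|^2\le\|z(0)\|^2/\mu$. Multiply the trajectory by $\chi$, take Fourier transforms, and apply Lemma B.2 at $\lambda=j\omega$. Plancherel's theorem yields
$$
T\|z(3T)\|^2\le\|u\|_{L^2}^2\le C\big(\|\dot\chi z\|_{L^2}^2+\|\chi(x-y)\|_{L^2}^2\big)\le C\Big(\frac1T+\frac1\mu\Big)\|z(0)\|^2 .
$$
Taking $T$ to be a large multiple of $1/\mu$ gives $\|z(3T)\|\le\frac12\|z(0)\|$. Iterate this bound, and use $\mu(\|x\|^2+\|y\|^2)\le\|z\|\,\nu(0)$. ∎

## E Proof of Theorem 3.1

By Lemma B.3, $\Gamma\ne0$, so $Z(j\omega)\ne0$ for all $\omega$. By (6) and $\hat r=\lambda R\hat z$, the function $\gamma$ is well defined and continuous. It is semialgebraic by the Tarski–Seidenberg theorem.

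We use the following standard facts [2]. A semialgebraic function of one variable is piecewise $C^1$, has a semialgebraic derivative, and has one-sided limits in $[-\infty,\infty]$. If it is positive near $0^+$, it is asymptotic there to $c\omega^\kappa$ with $\kappa$ rational.

Lemmas B.1 and B.3 leave two possibilities at low frequency.

- *The feasible case.* The interconnect is primal or dual feasible. Then $J=\pm\|\cdot\|^2$ on $Z(0)$. Since $\|\hat r\|\le C\omega\|\hat z\|$, we get $\gamma(\omega)=\Theta(\omega)$.
- *The mixed case.* It is neither. Then $J$ takes both values $\pm1$ on unit vectors of $Z(0)$. For small $\omega$, there are unit modes with $J$ close to $1$, close to $-1$, and equal to $0$. Thus $\gamma(\omega)\le C\omega^2$.

This proves the assertions about the value of $\kappa$.

### E.1 Oscillation and convergence

We identify two copies of the circuit with its complexification, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

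Suppose $\gamma(\omega)=0$, and take a unit mode with $\langle\hat x,\hat y\rangle=0$. By the uniqueness in Lemma B.2, $(\hat x,\hat y)\ne0$. Set
$$
D=\{\alpha\hat x\mid\alpha\in\mathbf C,\ |\alpha|\le1\},\qquad f=(1+\|\hat y\|)\operatorname{dist}(\cdot,D).
$$
Then $e^{j\omega t}\hat y\in\partial f(e^{j\omega t}\hat x)$, so the mode generates a periodic trajectory. The solution set contains $(0,0)$ and lies in the bounded set $D\times\partial f(0)$. This proves (a).

Now suppose $\gamma$ has no zero and the solution set is nonempty and bounded. Take a limit $\zeta=\sum_\omega\hat z_\omega e^{j\omega t}$ from Lemma C.3. Each coefficient is a $j\omega$-mode with $\hat r=0$. Along this limit $F=G=0$, and (9) and (10) give $B=0$. Thus
$$
\langle\zeta_p(t),\dot\zeta_p(s)\rangle+\langle\dot\zeta_q(t),\zeta_q(s)\rangle=0\quad\text{for all }t,s .
$$
The coefficient of $e^{j\omega(s-t)}$ is $j\omega J(\hat z_\omega)$, so $J(\hat z_\omega)=0$ for $\omega>0$.

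Since $\gamma(\omega)>0$, the form $J$ has no nontrivial zero on the space of $j\omega$-modes with $\hat r=0$. It is therefore definite there, and also on $d$ copies of that space. Hence $\hat z_\omega=0$ for $\omega\ne0$, and $\zeta$ is an equilibrium state. The distance from $z(t)$ to this equilibrium is nonincreasing and tends to zero along $t_k$. So the state converges in (b) and (c).

### E.2 Lower bounds

Write $\omega_-=\min\{|\omega|,1\}$ and $\omega_+=\max\{|\omega|,1\}$.

**Lemma E.1.** *Let $\omega_k>0$ tend to $0$ or to $\infty$. Let $(z_k,r_k)$ come from unit $j\omega_k$-modes with $r_k\to0$ and $J(z_k)\to0$. Let $\sigma_k\ge0$ tend to zero, and set $\lambda_k=j\omega_k-\sigma_k$. Along a subsequence there are $\lambda_k$-modes with*
$$
J(z_k')=0,\qquad\|z_k'\|\to1,\qquad\|r_k'-r_k\|\le C\big(\sigma_k+(\omega_k)_-|J(z_k)|\big).
$$

*Proof.* Pass to a subsequence with $z_k\to z_\infty$. We first construct $\lambda_k$-modes with $(z_k'',r_k'')\to(\Sigma z_\infty,0)$.

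If $\omega_k\to0$, then $(z_\infty,0,0)\in\mathcal T$. Lemma B.1 gives $(\Sigma z_\infty,0,0)\in\mathcal T$, and (7) provides the modes.

If $\omega_k\to\infty$, dividing $(z_k,j\omega_kz_k,r_k)$ by $j\omega_k$ gives $(0,z_\infty,0)\in\mathcal T$. The projection of $\mathcal T$ onto $(z,r)$ is closed, so also $(z_\infty,w,0)\in\mathcal T$ for some $w$. Applying Lemma B.1(3) to both elements gives
$$
(\Sigma z_\infty,\ \lambda_k\Sigma z_\infty-\Sigma w,\ 0)\in\mathcal T .
$$
Again (7) provides the modes, since $|\lambda_k|\to\infty$. In both cases, $\|r_k''\|\le C\min\{|\lambda_k|,1\}$ for large $k$.

By (7), there are also $\lambda_k$-modes $(\tilde z_k,\tilde r_k)$ within $C\sigma_k$ of $(z_k,r_k)$. For real $\alpha$,
$$
J(\tilde z_k+\alpha z_k'')=J(\tilde z_k)+2\alpha\operatorname{Re}\langle\Sigma\tilde z_k,z_k''\rangle+\alpha^2J(z_k'').
$$
The constant term tends to 0, the linear coefficient tends to 2, and the quadratic coefficient is bounded. So there is a root with $|\alpha_k|\le C(\sigma_k+|J(z_k)|)$. The modes $(\tilde z_k,\tilde r_k)+\alpha_k(z_k'',r_k'')$ have the required properties. ∎

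Suppose a $\lambda$-mode has $\langle\hat x,\hat y\rangle$ real and positive. The convex quadratic
$$
f(x)=\frac{|\langle\hat y,x\rangle|^2}{2\langle\hat x,\hat y\rangle} \tag{11}
$$
satisfies $\nabla f(\alpha\hat x)=\alpha\hat y$ for all $\alpha\in\mathbf C$. Multiplying the mode by $e^{\lambda t}$ therefore gives a trajectory with $d=2$ and $z^\star=0$.

*The feasible case of (c).* For large $t$, take a unit mode at $\lambda=-1/t$. By (6), $\langle\hat x,\hat y\rangle\ge1/t-C/t^2>0$. The resulting trajectory has speed $e^{-1}/t$ at time $t$.

*Case (b) and the mixed case of (c).* In (b), choose $\omega_k\to\infty$ with $\gamma(\omega_k)\to0$. In (c), take any $t_k\to\infty$ and set $\omega_k=t_k^{-1/\kappa}$. Write $\gamma_k=\gamma(\omega_k)>0$. Minimizing modes satisfy
$$
\|r_k\|^2\le\gamma_k,\qquad|J(z_k)|\le\gamma_k/\omega_k\to0 .
$$
Apply Lemma E.1 with $\sigma_k=2\gamma_k$. Then $\|r_k'\|\le\sqrt{\gamma_k}+C\gamma_k$. For large $k$, (6) gives
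$$
\langle x_k',y_k'\rangle=2\gamma_k\|z_k'\|^2-\|r_k'\|^2>0 .
$$
So (11) produces trajectories whose speed is proportional to $e^{-2\gamma_kt}$.

In (b), scale them so that $\nu(0)=1$. Then $\|z(0)\|\le1$, so $\rho(t)\ge e^{-2\gamma_kt}\to1$. This completes (b).

In (c), scale them so that $\|z(0)\|=1$. Since $\gamma_kt_k\le C$, we have $\nu(t_k)\ge c\,t_k^{-1/\kappa}$ along a subsequence, with $c$ independent of the sequence. The lower bound therefore holds for all large $t$, and for all $t\ge1$ because $\rho$ is nonincreasing.

In both cases of (c), Lemma B.3 gives the same lower bound for the KKT residual.

### E.3 Upper bound

Assume case (c). Define two weights by
$$
(\beta(\omega),h(\omega))=
\begin{cases}
(|\omega|\omega_+,\ \omega^2)&\text{in the feasible case},\\
(\omega_+^2,\ \min\{|\omega|^\kappa,\omega^2\})&\text{in the mixed case}.
\end{cases}
$$

**Lemma E.2.** *There is a function $\Pi(\omega)=s_\infty\omega^2+\omega\varphi(\omega)$, with $\varphi$ real, odd, Lipschitz, and compactly supported, such that every $j\omega$-mode satisfies*
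$$
\beta(\omega)\|\hat r\|^2+\Pi(\omega)J(\hat z)\ge c\,h(\omega)\|\hat z\|^2. \tag{12}
$$
*In the feasible case, $\varphi$ can be taken smooth.*

*Proof.* For $\omega>0$, let $W(\omega)$ be the set of points $(\|\hat r\|^2,\omega_-J(\hat z))$ over unit modes. The joint numerical range of two Hermitian forms is convex by the Toeplitz–Hausdorff theorem. So $W(\omega)$ is compact and convex, and it varies continuously with $\omega$.

Let $\tilde\gamma(\omega)>0$ be its distance from the origin. On $(0,1]$ we have $\tilde\gamma=\gamma$. If $\tilde\gamma(\omega_k)\to0$ with $\omega_k\to\infty$, then Lemma E.1 with $\sigma_k=0$ gives $\gamma(\omega_k)\to0$ along a subsequence, contrary to (c). Hence $\tilde\gamma\ge c\omega_-^\kappa$ everywhere.

Write the point of $W(\omega)$ nearest the origin as $\tilde\gamma(\omega)(s_0(\omega),s(\omega))$. Then $0\le s_0\le1$ and $|s|\le1$, and $s$ is continuous and semialgebraic. The projection inequality gives
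$$
\|\hat r\|^2+\omega_-s(\omega)J(\hat z)\ge c\,\omega_-^\kappa\|\hat z\|^2. \tag{13}
$$
Changing $s$ by at most $\frac c2\omega_-^{\kappa-1}$ preserves (13) with $c/2$ in place of $c$. Also, $s$ extends continuously to $[0,\infty]$.

In the feasible case, $\kappa=1$. By uniform approximation, we may take $s$ smooth and constant near $0$ and near $\infty$.

In the mixed case, test (13) on unit modes with $J$ close to $\pm1$. Since $\|\hat r\|^2\le C\omega^2$, we get $|s(\omega)|\le C\omega$ near zero. The derivative of $s$ has a limit at $0^+$, which must then be finite. So $s$ is Lipschitz near zero, with $s(0)=0$. Keep it unchanged near zero and approximate it uniformly elsewhere, making it Lipschitz and eventually constant.

In both cases, let $s_\infty$ be the eventual value and set $\Pi(\omega)=\beta(\omega)\omega_-s(|\omega|)$. Multiplying (13) by $\beta$ gives (12), and negative frequencies follow by conjugation. The function $\varphi$ is $\omega(s(|\omega|)-s_\infty)$ in the feasible case, and $\operatorname{sign}(\omega)\,\omega_+s(|\omega|)-s_\infty\omega$ in the mixed case. It has the stated properties. ∎

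Inequality (12) and the squared form of (7) can be summed over copies of the circuit. All constants below are therefore independent of $d$. Take a normalized trajectory, with $\chi,u,\theta$ as in §C. Put $\vartheta=\theta$ in the feasible case and $\vartheta=1$ in the mixed case. In both cases, $1/T\le\theta\le2\vartheta$.

*(i) The multiplier term.* Fourier inversion gives $\varphi(\omega)=\int_0^\infty\psi(\tau)\sin(\omega\tau)\,d\tau$. Here $\psi\in L^1$ because $\varphi\in H^1$, and $\tau\psi\in L^1$ when $\varphi$ is smooth. Lemma C.2 and Fubini's theorem yield
$$
\Big|\int\Pi J(\widehat u)\,d\omega\Big|\le C\theta+\int_0^\infty|\psi(\tau)N(\tau)|\,d\tau\le C\vartheta. \tag{14}
$$

*(ii) The resistor term.* Lemma C.1 gives $\|\chi r\|_{L^2}\le1$ and $\|\frac d{dt}(\chi r)\|_{L^2}\le C\theta$. We have $\beta\le|\omega|+\omega^2$ in the feasible case and $\beta\le1+\omega^2$ in the mixed case. By Cauchy–Schwarz,
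$$
\int\beta\,\|\widehat{\chi r}\|^2\,d\omega\le C\vartheta. \tag{15}
$$

*(iii) The cutoff error.* Let $\delta=\dot\chi z$. Then
$$
\int(1+\omega^2)\|\widehat\delta\|^2\,d\omega\le C/T,\qquad\|\dot u\|_{L^2}\le C\theta\sqrt T .
$$
Since $(\widehat u,\ j\omega\widehat u-\widehat\delta,\ \widehat{\chi r})\in\mathcal T$, (7) gives a $j\omega$-mode within $C\|\widehat\delta\|$ of $(\widehat u,\widehat{\chi r})$. Apply (12) to this mode and use $|\Pi|\le C|\omega|(1+|\omega|)$. We obtain
$$
c\,h\|\widehat u\|^2\le2\beta\|\widehat{\chi r}\|^2+\Pi J(\widehat u)+C(1+\omega^2)\|\widehat\delta\|^2+C|\omega|\|\widehat u\|\,(1+|\omega|)\|\widehat\delta\| .
$$
The last term integrates to at most $C\theta$ by Cauchy–Schwarz. Together with (14) and (15), this gives
$$
\int h\,\|\widehat u\|^2\,d\omega\le C\vartheta. \tag{16}
$$

*(iv) The rate.* The speed is nonincreasing and $\chi=1$ on $[2T,3T]$. Hence
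$$
T\nu(3T)^2\le\int\omega^2\|\widehat u\|^2\,d\omega. \tag{17}
$$

In the mixed case, let $\varepsilon=T^{-1/\kappa}$. Then $\omega^2\le\varepsilon^2+\varepsilon^{2-\kappa}h(\omega)$ and $\|u\|_{L^2}^2\le3T$. By (16) and (17),
$$
T\nu(3T)^2\le3T\varepsilon^2+C\varepsilon^{2-\kappa}\le CT^{1-2/\kappa}.
$$

In the feasible case, (16) and (17) give $T\nu(3T)^2\le C(\nu(T)+1/T)$. The numbers $\alpha_k=3^k\nu(3^k)$ therefore satisfy $\alpha_0\le1$ and $\alpha_{k+1}^2\le9C(\alpha_k+1)$. They are bounded by a constant depending only on $C$.

In both cases, monotonicity of $\nu$ gives $\nu(t)\le Ct^{-1/\kappa}$ for $t\ge1$. Since $b=-\Gamma^\intercal\dot z$, the KKT residual obeys the same bound.

Finally, if the solution set is bounded, then $(x,y)$ is bounded by Lemma C.3. Each of its cluster points lies in the closed graph of $\partial f$ and has $b=0$, so it is a solution. This completes the proof of Theorem 3.1. ∎
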